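# Horizon-Free Learning under Sample Path Constraints Costs $t/(\log t)^{1+o(1)}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with sample path constraints, a learner facing an adversary must earn as much as the best feasible mixed action in hindsight while keeping several average penalties nonpositive. When this is possible at all, approachability theory supplies a strategy with $O(\sqrt t)$ regret and violation at every time $t$. That strategy is obtained nonconstructively and requires exact knowledge of the game. We determine the rate available to a learning algorithm.

We construct a finite rational game in which $O(\sqrt t)$ is attainable, yet no horizon-free algorithm attains $O(t/\log^{1+\gamma}t)$ for any $\gamma>0$, whatever its running time. The same barrier holds in the minimax sense for all learners, computable or not, when the payoffs depend on a coin of unknown bias. Conversely, we give a horizon-free algorithm that attains $O(t/\log t)$ in every learnable game, in time polynomial in $t$. If the horizon $T$ is known, the optimal rates in the two settings are $\sqrt T$ and $T^{2/3}$. Hence there is no general substitute for the doubling trick under sample path constraints.

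## 1 Introduction

Many online systems optimize one quantity while keeping others under control on average. A server saves power subject to a bound on delay, and a bidder collects clicks subject to spending and profitability targets. Such systems often have no final day, so their guarantees must hold whenever they are inspected.

Mannor, Tsitsiklis and Yu (2009) formalized this task as a finite repeated game with rewards and penalties. The natural benchmark is the *reward-in-hindsight*: the reward of the best mixed action that is feasible against the adversary's empirical distribution. They showed that it is not always attainable, that its convex hull is, and that the convex hull is the best one can do with a single constraint.

Suppose that the reward-in-hindsight is attainable. How fast can it be attained? The theorems of Blackwell (1956), Hou (1971) and Spinat (2002) imply that some strategy has $O(\sqrt t)$ regret and violation at all times. When the benchmark is convex, this strategy is an algorithm. Otherwise, it projects onto a set that is only known to exist and that depends on the exact payoffs. The doubling trick offers no remedy, because meeting a non-convex benchmark on each of two periods does not imply meeting it on their union. To our knowledge, no rate was known for any horizon-free algorithm in this generality, and no lower bound beyond $\sqrt t$.

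**Original Contributions.** We settle this question. The table gives the worst-case rates over learnable games. In the last row, the payoffs also depend on an observed i.i.d. variable with unknown law.

| Learner | Horizon known | Horizon unknown |
|---|---|---|
| Arbitrary strategy, known payoffs (classical) | $\sqrt T$ | $\sqrt t$ |
| Algorithm, known payoffs | $\sqrt T$ | $t/(\log t)^{1+o(1)}$ |
| Algorithm or arbitrary strategy, unknown law | $T^{2/3}$ | $t/(\log t)^{1+o(1)}$ |

The entry $t/(\log t)^{1+o(1)}$ means that $O(t/\log t)$ is always achievable, while in one fixed game $O(t/\log^{1+\gamma}t)$ is impossible for every $\gamma>0$. For algorithms with known payoffs we find the exact threshold: under mild regularity, the rate $t\,\varepsilon(t)$ is always achievable if and only if $\sum_q\varepsilon(2^q)=\infty$.

Both lower bounds use games in which the adversary can make the consequences of an early decision grow in proportion to time. A learner with average error $\varepsilon(t)$ can undo only an $O(\varepsilon(t))$ fraction of that decision each time $t$ doubles. Our algorithm revises its decisions at this same speed.

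## 2 Related Works

Mannor, Tsitsiklis and Yu (2009) left open the convergence rate and computational cost of attaining their benchmarks. Bernstein and Shimkin (2015) attain the convex hull efficiently at rate $\sqrt t$. Mannor, Perchet and Stoltz (2014) study unknown games, and their algorithm also aims at convexified targets. These guarantees do not cover an attainable benchmark that exceeds its convex hull.

Our Lemma 1 is a version of the Blackwell–Hou–Spinat characterization, written in the viability form of As Soulaimani, Quincampoix and Sorin (2009). Mannor and Tsitsiklis (2009) show that checking approachability is NP-hard. Lehrer and Solan (2009) show that finite automata can approach only sets that contain a convex approachable set. We instead fix one learnable game and bound the rate of all Turing machines.

In standard regret minimization, an unknown horizon costs a constant factor (Cesa-Bianchi and Lugosi, 2006; Luo and Schapire, 2014; Harvey et al., 2020). Larger effects are known when the horizon changes which goals are achievable, as in weak approachability (Vieille, 1992) or in allocating a fixed total budget (Balseiro, Kroer and Kumar, 2023). In our games, the goal is achievable without the horizon, at rate $\sqrt t$.

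Games with no computable winning strategy go back to Rabin (1957). Computability separations for online classification are given by Hasrati and Ben-David (2023) and by Delle Rose, Kozachinskiy and Steifer (2025). These works use infinite action sets or hypothesis classes, whereas our game is a finite table.

We use two known devices. One is the encoding of polynomials by matrix products (see, e.g., Bell et al., 2008). The other is the comparison of statistically close instances at the boundary of a constraint, which Castiglioni et al. (2022) use to lower-bound the number of violations. That comparison alone yields violations of vanishing size. We use it to force a wrong decision, whose consequences the game then makes grow with time.

## 3 Online Learning Problem Formulation

A *game* $G$ consists of finite sets $A,B,\Xi$, a reward $r:A\times B\times\Xi\to\mathbb Q$, and penalties $c:A\times B\times\Xi\to\mathbb Q^m$. All entries are at most $U$ in absolute value. We assume Slater's condition: some action has all its penalties at most $-\zeta<0$, for every $b$ and $\xi$.

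At round $t$, the learner and Nature simultaneously choose $a_t\in A$ and $b_t\in B$. Chance independently draws $\xi_t$ from a law $\theta\in\Delta(\Xi)$, and then all three are revealed. The learner knows $G$ but not $\theta$. We write $r_\theta,c_\theta$ for the mean payoffs, extended bilinearly. If $|\Xi|=1$, the game is *without chance*, and we recover the model of Mannor, Tsitsiklis and Yu.

Play is summarized by the table of counts $Z_t=\sum_{\tau\le t}e_{a_\tau}\otimes e_{b_\tau}$. For any table $Z\in\mathbb R_+^{A\times B}$, let $Y\in\mathbb R_+^B$ be its marginal on $B$, and define

$$r^*_\theta(Y)=\max\{r_\theta(x,Y):x\in\Delta(A),\ c_\theta(x,Y)\le0\},$$

$$F_\theta(Z)=\max\big\{0,\ r^*_\theta(Y)-\langle r_\theta,Z\rangle,\ \langle c_{\theta,1},Z\rangle,\dots,\langle c_{\theta,m},Z\rangle\big\}.$$

Thus $F_\theta$ is the larger of the pseudo-regret and the worst cumulative violation.

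**Definition 1 (Error).** The error of a learner is $\mathrm{Err}_t(\theta)=\sup\mathbb E\,F_\theta(Z_t)$, where the supremum is over Nature's strategies.

A learner is *horizon-free* if it plays forever without being told when it is evaluated. It is an *algorithm* if it is a probabilistic Turing machine that completes each round with probability one.

**Definition 2 (Learnable game).** The pair $(G,\theta)$ is learnable if some horizon-free learner has $\mathrm{Err}_t(\theta)=o(t)$. This learner may depend on $\theta$ and need not be an algorithm.

By linear programming duality and Slater's condition, $r^*_\theta(Y)$ is the minimum of $\max_a(r_\theta-\lambda\cdot c_\theta)(a,Y)$ over $\lambda\ge0$ with $\|\lambda\|_1\le2U/\zeta$. With $L=2U(1+U/\zeta)$, we therefore have:

- **(P1)** $F_\theta$ is positively homogeneous and $L$-Lipschitz in $\ell_1$.
- **(P2)** $F_\theta$ is convex on each set of tables with a common marginal $Y$.
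- **(P3)** $|F_\theta(Z)-F_{\theta'}(Z)|\le L\|Z\|_1\|\theta-\theta'\|_1$.

A *plan* maps each sequence $b_1,\dots,b_{t-1}$ to a mixed action $x_t$. Its table is $X_t=\sum_{\tau\le t}x_\tau\otimes e_{b_\tau}$. Whenever $a_t$ is drawn from $x_t$, the difference $Z_t-X_t$ is a martingale, so

$$\mathbb E\|Z_t-X_t\|_1\le\sqrt{|A||B|t}.\tag{1}$$

Conversely, the laws of a learner's actions against fixed sequences form a plan. By (P2) and Jensen's inequality, this plan satisfies

$$F_\theta(X_t)\le\mathrm{Err}_t(\theta).\tag{2}$$

Call a closed set $K\ni0$ of tables *viable* if, for every $Z\in K$ and $y\in\Delta(B)$, there are arbitrarily small $s>0$ such that $Z+s\,x\otimes y\in K$ for some $x\in\Delta(A)$.

**Lemma 1 (Blackwell, Hou, Spinat).** *The pair $(G,\theta)$ is learnable if and only if $F_\theta$ vanishes on a viable set. In that case, some plan has $F_\theta(X_t)\le L\sqrt{|A||B|t}$ for all sequences and all $t$.*

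All proofs are in Appendix A.

## 4 Impossibility Results

**Definition 3 (Summable rate).** A positive nonincreasing function $\varepsilon$ is summable if $\sum_q\varepsilon(2^q)<\infty$. It is effectively summable if, given a rational $\eta>0$, one can compute $k$ with $\sum_{q\ge k}\varepsilon(2^q)\le\eta$.

For every $\gamma>0$, both $t^{-\gamma}$ and $\log^{-1-\gamma}(t+1)$ are effectively summable.

**Theorem 1 (Computational barrier).** *There is a learnable game without chance in which no horizon-free algorithm has $\mathrm{Err}_t=O(t\,\varepsilon(t))$ for any effectively summable $\varepsilon$.*

**Theorem 2 (Statistical barrier).** *There is a game with $12$ constraints and $\Xi=\{\pm1\}$, learnable for every $\theta$, in which:*

1. *no horizon-free learner has $\sup_\theta\mathrm{Err}_t(\theta)=O(t\,\varepsilon(t))$ for any summable $\varepsilon$;*
2. *every learner that knows the horizon $T$ has $\sup_\theta\mathrm{Err}_T(\theta)=\Omega(T^{2/3})$.*

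Both theorems hold even if Nature fixes its sequence in advance. They are instances of the following construction.

### 4.1 Relay Games

A relay game is specified by:

- a finite set $I$ of *letters*, including a letter $\mathtt{wait}$;
- for each $i\in I$, $\sigma\in\{+,-\}$ and $\xi\in\Xi$, a nonnegative rational $n\times n$ matrix $M_{i,\sigma}(\xi)$ with column sums at most $1$, equal to the identity for $i=\mathtt{wait}$;
- a standard basis vector $u\in\mathbb R^n$ and a vector $h\in\mathbb Q^n$ with $h\cdot u\ge0$.

We write $M_{i,\sigma}$ for the mean of $M_{i,\sigma}(\xi)$ under $\theta$.

Nature's actions are $B=\{\mathtt{idle},\mathtt{seed}\}\cup(\{1,2\}\times I)$. An action of the learner has four components: a *mode* in $\{0,1,2\}$, a *source* $j\in\{1,2\}$, an *order* in $\{\text{none}\}\cup([n]\times\{+,-\})$, and a *flag* $f\in\{0,1\}$.

To define the payoffs, we use the following counters: two *capacities* $\alpha_1,\alpha_2\in\mathbb R$, two *stores* $P_1,P_2\in\mathbb R^n$, and a scalar $\rho$. All start at zero, and each round changes them as follows.

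- Under $\mathtt{idle}$, nothing changes.
- Under $\mathtt{seed}$, both capacities increase by $1$, and $u$ is added to $P_{3-j}$.
- Under $(j',i)$, the capacity $\alpha_{j'}$ decreases by $1$ and $\alpha_{3-j'}$ increases by $2$. If moreover $j'=j$ and the order is $(l,\sigma)$, then $e_l$ is subtracted from $P_j$ and $2M_{i,\sigma}(\xi)e_l$ is added to $P_{3-j}$.
- In mode $0$, the counter $\rho$ is unchanged. In mode $1$ or $2$, it receives the same increment as $\alpha_1$ or $\alpha_2$, respectively.

Consider the $2n+4$ linear forms

$$\rho,\qquad \mathbf 1\cdot P_j+\rho-\alpha_j,\qquad -P_{j}[l],\qquad -h\cdot(P_1+P_2)\qquad(j\in\{1,2\},\ l\in[n]).\tag{3}$$

Let $\Lambda$ be an integer that exceeds all their possible one-round increments by at least $1$. The penalties of a round are the increments of these forms, each minus $\Lambda f$. The reward is the increment of $\rho$ minus $(n+2)\Lambda f$. Any action with $f=1$ witnesses Slater's condition.

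The increments depend only on $(a,b,\xi)$, so this is an ordinary repeated game with no state. From now on we evaluate the counters with their mean increments, which makes them linear functions of the table.

**Lemma 2 (Learnability).** *In a relay game, $r^*_\theta(Y)=\min\{0,\alpha_1,\alpha_2\}$. Moreover, $(G,\theta)$ is learnable if there is a closed convex cone $\Gamma\subseteq\mathbb R^n_+$ such that:*

1. *$u\in\Gamma$, and $h\cdot v\ge0$ for all $v\in\Gamma$;*
2. *every $v\in\Gamma$ is a sum $v^++v^-$ of nonnegative vectors with $M_{i,+}v^++M_{i,-}v^-\in\Gamma$ for all $i\in I$.*

### 4.2 Forcing a Matrix Product

Nature can drive the two capacities to zero in turn. The learner must then pass the contents of the stores back and forth, and each pass applies a matrix that Nature selects.

Fix an integer $N\ge1$ and a word $i_1\cdots i_Q$. Let $j_q=1$ for odd $q$ and $j_q=2$ for even $q$. The associated *schedule* is the following sequence of Nature's actions.

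- Phase $0$ plays $\mathtt{seed}$ for $N$ rounds, then $(2,\mathtt{wait})$ for $N$ rounds.
- Phase $q\ge1$ plays $(j_q,i_q)$ for $3\cdot2^{q-1}N$ rounds.

Phase $q$ ends at time $t_q=(3\cdot2^q-1)N$, with $\alpha_{j_q}=0$ and $\alpha_{3-j_q}=3\cdot2^qN$. Let $v_q$ be the value of $P_{3-j_q}/(2^qN)$ at that time.

**Lemma 3 (Forced relay).** *There is a constant $\kappa$, depending only on $n$ and $h$, with the following property. Play any mixed actions against a schedule. Suppose that, for each $q$, we have $F_\theta\le E_q$ at the table of time $t_q$, or at an extension of that table by idle rounds. Put $\delta_q=\kappa E_q/t_q$. Then:*

- *(a) $\|v_0-\lambda u\|_1\le2\delta_0$ for some $\lambda\in[1,2]$.*
- *(b) If $\Pi$ is a linear map of $\ell_1$ operator norm at most $1$ with $\Pi M_{i_q,+}=\Pi M_{i_q,-}$, then $\|\Pi v_q-\Pi M_{i_q,+}v_{q-1}\|_1\le\delta_{q-1}+2\delta_q$.*
- *(c) $h\cdot v_q\ge-\delta_q$.*

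In our games, only one letter, $\mathtt{ask}$, has matrices that depend on the learner's sign $\sigma$. If phases $q'+1,\dots,q$ avoid that letter, then (b) with $\Pi$ the identity gives

$$\|v_q-M_{i_q}\cdots M_{i_{q'+1}}v_{q'}\|_1\le3(\delta_{q'}+\dots+\delta_q).\tag{4}$$

Both lower bounds follow one pattern. Nature asks a question late enough that $\sum_q\delta_q$ is small, so by (4) the learner can never retract its answer. Nature then waits until the learner's permitted average error is smaller still, and checks the answer.

## 5 Proposed Methods

Our algorithm, $\mathsf{Blend}$, computes plans for longer and longer horizons and moves gradually from each to the next.

### 5.1 Planning Subroutine

Fix an integer $C\ge L(\sqrt{|A||B|}+|A|)$. Given a rational law $\theta'$ and a horizon $T$, the subroutine $\mathsf{Plan}(\theta',T)$ considers the $T$-round plans whose probabilities are multiples of $1/T$. It returns one that minimizes

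$$\max_{b_1,\dots,b_T}\ \max_{1\le t\le T}\ \frac{F_{\theta'}(X_t)-C\lceil\sqrt t\,\rceil}{t}.\tag{5}$$

Such a plan is found by backward induction over at most $(T^2+1)^{|A||B|}$ tables, with one linear program per table to evaluate $F_{\theta'}$. For a fixed game, the time is polynomial in $T$.

**Lemma 4 (Planning).** *If $(G,\theta)$ is learnable, the plan $\mathsf{Plan}(\theta',T)$ satisfies $F_\theta(X_t)\le C\lceil\sqrt t\,\rceil+2Lt\|\theta-\theta'\|_1$ for all sequences and all $t\le T$.*

### 5.2 Estimation and Blending

For $k\ge1$, let $S_k=2^{2^{k-1}}$, let $\hat\theta_k$ be the empirical law of $\xi_1,\dots,\xi_{S_k}$, and let *plan $k$* be $\mathsf{Plan}(\hat\theta_k,S_k^4)$. Write $x^k_t$ for its output on $b_1,\dots,b_{t-1}$. Each plan is thus evaluated as if it had been followed since round $1$.

> **Algorithm $\mathsf{Blend}$.** Play arbitrarily in rounds $1,2,3$. At each round $t\ge4$:
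>
> 1. Set $j=\lfloor\log_2t\rfloor$, $k=\lfloor\log_2j\rfloor$, and $w=(j-2^k)/2^k$.
> 2. Compute plan $k$, and also plan $k+1$ if $w>0$.
> 3. Draw $a_t$ from $(1-w)\,x^k_t+w\,x^{k+1}_t$.

The samples needed in step 2 have already been observed, and both horizons are at most $t^4$.

## 6 Theoretical Guarantees

### 6.1 Guaranteeing Sublinear Error without the Horizon

**Theorem 3 ($\mathsf{Blend}$ error).** *If $(G,\theta)$ is learnable, $\mathsf{Blend}$ has $\mathrm{Err}_t(\theta)=O(t/\log t)$. The constant depends only on $|A|,|B|,|\Xi|$ and $L$. For a fixed game, round $t$ takes expected time polynomial in $t$.*

Blending more slowly shows that summability is the right condition in Theorem 1.

**Theorem 4 (Exact threshold).** *Let $\varepsilon$ be positive, rational-valued, computable and nonincreasing. Suppose that $\sqrt t\,\varepsilon(t)$ is nondecreasing and $\sum_q\varepsilon(2^q)=\infty$. Then every learnable game without chance has a horizon-free algorithm with $\mathrm{Err}_t=O(t\,\varepsilon(t))$.*

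For example, algorithms can always achieve $t/(\log t\,\log\log t)$, but not always $t/(\log t\,(\log\log t)^2)$.

### 6.2 Guaranteeing Polynomial Rates with the Horizon

**Theorem 5 (Known horizon).** *Given $T$, an algorithm achieves $\mathrm{Err}_T(\theta)=O(T^{2/3})$ uniformly over all $\theta$ for which $(G,\theta)$ is learnable. In a learnable game without chance, it achieves $O(\sqrt T)$.*

The first rate is optimal by Theorem 2. The second is optimal already for prediction with expert advice.

## 7 Conclusions and Future Works

Every learnable game with sample path constraints admits a horizon-free strategy with $O(\sqrt t)$ error. If the strategy must be computed, or the payoff law must be learned, the worst-case rate becomes $t/(\log t)^{1+o(1)}$. Knowing the horizon restores polynomial rates.

Our lower bounds concern specially built games, and the one in Theorem 1 has a large fixed number of constraints. They force large errors at infinitely many times, not at all times. With one constraint, a learnable game has a convex benchmark (Mannor, Tsitsiklis and Yu, 2009), so Blackwell's algorithm applies. We do not know whether two constraints suffice for either barrier. The exponent in our running time also grows with the size of the game, and reducing it is a natural next step.

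## A Omitted Proofs

### A.1 Proofs Omitted from Section 3

**Proof of Lemma 1.** Suppose that $F_\theta$ vanishes on a viable set $K$. Let $Z\in K$ be a point nearest to $X_t$ in Euclidean norm, and put $g=X_t-Z$. If $Z+s\,x\otimes y\in K$, then $\|g-s\,x\otimes y\|_2\ge\|g\|_2$, so $\langle g,x\otimes y\rangle\le s/2$. Viability therefore gives $\max_y\min_x\langle g,x\otimes y\rangle\le0$.

By the minimax theorem, some $x_{t+1}$ has $\langle g,x_{t+1}\otimes e_b\rangle\le0$ for all $b$. With this choice, the squared distance to $K$ grows by at most $1$ per round. The stated bound follows from (P1), and learnability follows from (1).

Conversely, let $(G,\theta)$ be learnable. By (2), some plan has $F_\theta(X_t)=o(t)$ uniformly over sequences. Consider the limits $Z=\lim_kX^{(k)}/t_k$, where $t_k\to\infty$ and $X^{(k)}$ is the table of this plan on some sequence of length $t_k$. Let $K_0$ be the set of their positive multiples. It is nonempty by compactness, and $F_\theta$ vanishes on it.

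Fix such a $Z$, a law $y$, and $s>0$. Extend the $k$-th sequence by $\lfloor st_k\rfloor$ independent draws from $y$. Over the new rounds, the martingale $\sum x_\tau\otimes(e_{b_\tau}-y)$ has Euclidean norm at most $\sqrt{st_k}$ for some outcome. Choose such outcomes, and pass to a subsequence on which the average of the new mixed actions converges to some $x$. Then $Z+s\,x\otimes y\in K_0$.

This holds for every $s>0$, so it extends to all points of $K_0$ by scaling. It extends to the closure of $K_0$ by compactness of $\Delta(A)$. That closure contains $0$ and is viable. ∎

### A.2 Proofs Omitted from Section 4

For a table in a relay game, let $\Phi$ be $\Lambda$ times the total weight of actions with $f=1$. If all cumulative penalties are at most $E\ge0$, then all forms (3) are at most $E+\Phi$. In particular $\mathbf 1\cdot P_j\ge-n(E+\Phi)$, and hence

$$\rho\le\min\{0,\alpha_1,\alpha_2\}+(n+1)(E+\Phi).\tag{6}$$

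**Proof of Lemma 2.** For $y\in\Delta(B)$, let $y_0$ be the probability of $\mathtt{seed}$, and let $y_j$ be the total probability of the actions $(j,i)$. Under $y$, the capacities move with velocities

$$\dot\alpha_1=y_0-y_1+2y_2,\qquad\dot\alpha_2=y_0+2y_1-y_2.$$

Their sum is at least $2y_0$. So the larger velocity is at least $y_0$, and every table has $\alpha_1+\alpha_2\ge0$.

*The benchmark.* By (6) with $E=0$, a feasible table has reward $\rho-(n+2)\Phi\le\min\{0,\alpha_1,\alpha_2\}$. For the converse, fix $y$ and assume by symmetry that $\dot\alpha_1\le\dot\alpha_2$. Play source $1$, no order, $f=0$, and the mode attaining $\min\{0,\dot\alpha_1,\dot\alpha_2\}$. One round against $y$ gives $P_1=0$ and $P_2=y_0u$. All forms (3) are then nonpositive, and the reward equals that minimum.

*A set on which the error vanishes.* Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Let $K$ be the closed set of tables satisfying

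$$\Phi=0,\qquad\rho=\min\{0,\alpha_1,\alpha_2\},\qquad P_j\in\Gamma,\qquad\mathbf 1\cdot P_j\le(\alpha_j)_+-\tfrac12(\alpha_{3-j})_-\quad(j=1,2).$$

It contains $0$. On $K$ we have $\mathbf 1\cdot P_j+\rho-\alpha_j\le(\alpha_j)_++\min\{0,\alpha_j\}-\alpha_j=0$. The other forms are clearly nonpositive and the regret is zero, so $F_\theta=0$ on $K$.

*Viability.* Fix a table in $K$ and a law $y$. For small $s\ge0$, the segment $\alpha+s\dot\alpha$ stays in one of the sets $\{\alpha_1\le0\}$, $\{\alpha_2\le0\}$ and $\{\alpha_1,\alpha_2\ge0\}$. We always take $f=0$.

Suppose it stays in $\{\alpha_2\le0\}$; the case $\{\alpha_1\le0\}$ is symmetric. Play mode $2$, source $2$, and no order. Then $\rho$ remains equal to $\alpha_2$, the store $P_2$ remains $0$, and $P_1$ has velocity $y_0u$. The bound on $\mathbf 1\cdot P_1$ is $\alpha_1+\alpha_2/2$, whose velocity is $\frac32(y_0+y_2)\ge y_0$. So the table stays in $K$.

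Suppose now that the segment stays in $\{\alpha_1,\alpha_2\ge0\}$, and assume by symmetry that $\dot\alpha_1\le\dot\alpha_2$. Play mode $0$ and source $1$. If $\dot\alpha_1\ge0$ or $P_1=0$, give no order. Then $P_1$ is constant and within its bound, while $P_2$ has velocity $y_0u$ with $y_0\le\dot\alpha_2$.

Otherwise $0<-\dot\alpha_1\le y_1$ and $P_1\ne0$. Split $P_1=v^++v^-$ as in the hypothesis. Give the order $(l,\sigma)$ with probability

$$\frac{-\dot\alpha_1}{y_1}\cdot\frac{v^\sigma[l]}{\mathbf 1\cdot P_1},$$

and no order with the remaining probability. Then $P_1$ shrinks along its own ray, and $\mathbf 1\cdot P_1$ has velocity $\dot\alpha_1$. The velocity of $P_2$ is a nonnegative combination of $u$ and the vectors $M_{i,+}v^++M_{i,-}v^-$, so it lies in $\Gamma$. Its coordinates sum to at most $y_0-2\dot\alpha_1$. This is at most $\dot\alpha_2$, because $2\dot\alpha_1+\dot\alpha_2=3(y_0+y_2)$.

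Thus $K$ is viable, and Lemma 1 applies. ∎

**Proof of Lemma 3.** Consider a table with $F_\theta\le E$. Its regret bound reads $\rho-(n+2)\Phi\ge\min\{0,\alpha_1,\alpha_2\}-E$. Together with (6), this gives $\Phi\le(n+2)E$. So all forms (3) are at most $\eta:=(n+3)E$, and $\rho\ge\min\{0,\alpha_1,\alpha_2\}-\eta$.

Idle rounds do not change the counters, so these inequalities hold at time $t_q$ with $E=E_q$. At that time $\alpha_{j_q}=0\le\alpha_{3-j_q}$. Hence $\mathbf 1\cdot P_{j_q}\le2\eta$, and every coordinate of $P_{j_q}$ is at least $-\eta$. It follows that

$$\|P_{j_q}\|_1\le(2n+2)\eta,\qquad h\cdot P_{3-j_q}\ge-\eta-(2n+2)\|h\|_\infty\eta.$$

Take $\kappa=3(n+3)(2n+3)(1+\|h\|_\infty)$, and let $\bar v_q$ be the value of $P_{j_q}/(2^qN)$ at time $t_q$. Since $t_q\le3\cdot2^qN$, we obtain (c) and $\|\bar v_q\|_1\le\delta_q$.

After seeding, $P_j=N_ju$ with $N_j\ge0$ and $N_1+N_2=N$. The rest of phase $0$ removes $N_2u-N\bar v_0$ from store $2$ and adds twice that vector to store $1$. So $v_0=(1+N_2/N)u-2\bar v_0$, which proves (a).

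In phase $q\ge1$, let $2^{q-1}Nv^\sigma$ be the total vector removed from store $j_q$ by orders of sign $\sigma$. Comparing both stores before and after the phase gives

$$v^++v^-=v_{q-1}-2\bar v_q,\qquad v_q=M_{i_q,+}v^++M_{i_q,-}v^-+\tfrac12\bar v_{q-1}.$$

Applying $\Pi$ to the second identity and substituting the first proves (b). ∎

**Proof of Theorem 1.** We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993): for every recursively enumerable $H\subseteq\mathbb N$, there is an integer polynomial $D$ such that $p\in H$ if and only if $D(p,w_1,\dots,w_k)=0$ for some $w_1,\dots,w_k\in\mathbb N$.

*The game.* For $\sigma\in\{+,-\}$, let $H_\sigma$ be the set of $p$ such that program $p$, on input $p$, halts with output $\sigma$. These two sets are recursively enumerable and disjoint. Let $D_+,D_-$ be polynomials for them in the same variables $w=(w_0,\dots,w_k)$, where $w_0$ plays the role of $p$. Put

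$$h_\sigma(z,w)=(z-w_0)^2+D_\sigma(w)^2-1.$$

On natural numbers, $h_\sigma(z,w)\ge0$ whenever $z\notin H_\sigma$.

Let $d$ bound the degrees of $h_+$ and $h_-$, and let $\Psi(z,w)$ be the vector of all monomials of degree at most $d$. We identify a polynomial $g$ with its coefficient vector, so that $g\cdot\Psi(z,w)=g(z,w)$.

Let $\phi$ be a map that either increments one variable or resets $w$ to $0$. Substituting $\phi$ into the monomials gives a nonnegative integer matrix $W_\phi$ with

$$W_\phi\Psi(z,w)=\Psi(\phi(z,w)),\qquad g\cdot W_\phi v=(g\circ\phi)\cdot v\quad\text{for all }g,v.$$

Choose a rational $\mu>0$ such that all matrices $\mu W_\phi$ have column sums at most $1$.

A vector $v\in\mathbb R^n$ has three blocks $v[\circ],v[+],v[-]$, each indexed by the monomials. Let $u$ be $\Psi(0,0)$ in block $\circ$, and let $h=(0,h_+,h_-)$. Besides $\mathtt{wait}$, we use the letters below. Each annihilates the blocks on which it is not said to act.

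- $\mathtt{count}$ acts on block $\circ$ by $\mu W_\phi$, where $\phi$ increments $z$.
- $\mathtt{ask}$ moves block $\circ$ unchanged into block $\sigma$, where $\sigma$ is the learner's sign.
- $\mathtt{select}_+$ and $\mathtt{select}_-$ act on block $+$ and block $-$, respectively, by $\mu W_\phi$, where $\phi$ resets $w$.
- $\mathtt{step}_l$, for $0\le l\le k$, acts on each of the blocks $+$ and $-$ by $\mu W_\phi$, where $\phi$ increments $w_l$.

*Learnability.* Let $\Gamma_\circ$ be the closed convex cone generated by the vectors $\Psi(z,0)$ with $z\in\mathbb N$. Let $\Gamma_\sigma$ be the one generated by the vectors $\Psi(z,w)$ with $z\in\mathbb N\setminus H_\sigma$ and $w\in\mathbb N^{k+1}$. The product $\Gamma=\Gamma_\circ\times\Gamma_+\times\Gamma_-$ contains $u$, satisfies $h\cdot v\ge0$, and is preserved by every letter other than $\mathtt{ask}$.

The sum $\Gamma_++\Gamma_-$ is closed, since both cones are closed and lie in the nonnegative orthant. It contains every $\Psi(z,0)$, since $H_+\cap H_-=\emptyset$. So it contains $\Gamma_\circ$. Splitting block $\circ$ accordingly, and assigning the other blocks to $v^+$, handles $\mathtt{ask}$. By Lemma 2, the game is learnable.

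*Extracting a program from a fast algorithm.* Suppose that an algorithm has $\mathrm{Err}_t\le t\,\varepsilon(t)$ for all $t$, where we have absorbed the constant into the effectively summable $\varepsilon$. We apply Lemma 3 to the laws of its actions. By (2), we may take $\delta_q=\kappa\,\varepsilon(2^qN)$ for every schedule.

Given $p\in\mathbb N$, let $g_p$ be the polynomial $(z-p)^2-1$. Compute a power of two $N=N(p)$ such that

$$\Delta:=\sum_{q\ge0}\delta_q\le\frac{\mu^p}{30\|g_p\|_\infty}.$$

Consider the schedule of the word $\mathtt{count}^p\,\mathtt{ask}$. Apply (a), then (b) to each $\mathtt{count}$, then (b) to $\mathtt{ask}$ with $\Pi v=v[+]+v[-]$. This gives

$$\big\|v_{p+1}[+]+v_{p+1}[-]-\lambda\mu^p\Psi(p,0)\big\|_1\le3\Delta.$$

Since $g_p\cdot\Psi(p,0)=-1$ and $\lambda\ge1$, the two numbers $g_p\cdot v_{p+1}[\pm]$ sum to at most $-0.9\mu^p$. So one of them is at most $-0.45\mu^p$.

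Both numbers can be computed from $p$ to any precision, by simulating the algorithm on all its coin sequences until the unfinished runs have small enough probability. Hence there is a total computable function $p\mapsto\sigma(p)$ with

$$g_p\cdot v_{p+1}[\sigma(p)]\le-0.4\mu^p.\tag{7}$$

*Diagonalization.* Let $p$ be the index of a program for this function, and let $\sigma=\sigma(p)$. Then $p\in H_\sigma$, so some $w\in\mathbb N^{k+1}$ has $w_0=p$ and $D_\sigma(w)=0$. Let

$$\omega=\mathtt{select}_\sigma\,\mathtt{step}_0^{w_0}\cdots\mathtt{step}_k^{w_k},$$

and let $M_\omega$ be the matrix obtained by applying these letters in order. The corresponding substitution sends $(z,w')$ to $(z,w)$, and $h_\sigma(z,w)=(z-p)^2-1$. Therefore

$$h\cdot M_\omega v=\mu^{|\omega|}\,g_p\cdot v[\sigma]\qquad\text{for every }v\in\mathbb R^n.\tag{8}$$

This identity is why errors made before the check cannot mask it, however long $\omega$ is.

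Now take the schedule of $\mathtt{count}^p\,\mathtt{ask}\,\mathtt{wait}^J\,\omega$, with the same $N$. Put $q'=p+1+J$, and let $Q$ be the last phase. The first $p+1$ phases after phase $0$ are unchanged, so (7) still holds. By (4),

$$g_p\cdot v_{q'}[\sigma]\le-0.4\mu^p+3\|g_p\|_\infty\Delta\le-0.3\mu^p.$$

By (c), (4) and (8),

$$-\delta_Q\le h\cdot v_Q\le-0.3\,\mu^{p+|\omega|}+3\|h\|_\infty\sum_{q\ge q'}\delta_q.$$

As $J\to\infty$, both $\delta_Q$ and the sum tend to zero, while $p$ and $\omega$ stay fixed. This is a contradiction. ∎

**Proof of Theorem 2.** *The game.* Parametrize $\theta$ by the bias $\beta=\mathbb E\xi$. Take $n=4$, which gives $12$ constraints, and name the coordinates $\mathrm{good},\mathrm{bad},+,-$. Let $u=e_{\rm good}$ and $h=e_{\rm good}-e_{\rm bad}$. Besides $\mathtt{wait}$, we use the letters below, and all unspecified columns are zero.

- $\mathtt{ask}$ maps $e_{\rm good}$ to $e_\sigma$, where $\sigma$ is the learner's sign.
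- $\mathtt{probe}_\tau$, for $\tau\in\{+,-\}$, maps $e_\tau$ to $e_{\rm good}$ if $\xi=\tau$, and to $e_{\rm bad}$ otherwise.

Thus $h\cdot M_{\mathtt{probe}_\tau}v=\tau\beta\,v[\tau]$.

Choose a sign $\sigma^*$ with $\sigma^*\beta\ge0$. The cone $\Gamma=\{v\ge0:v[-\sigma^*]=0,\ h\cdot v\ge0\}$ satisfies Lemma 2, with the split $v^{\sigma^*}=v$. So the game is learnable for every $\beta$.

*A dichotomy.* Fix a learner, $N\ge1$ and $Q\ge2$. Suppose that the numbers $E_q$ satisfy the hypothesis of Lemma 3 for the laws of its actions, under every $\beta$ and every word of length $Q$. We claim that

$$\sum_{q\le Q}\delta_q>\frac1{30}\qquad\text{or}\qquad\delta_{Q-1}+3\delta_Q\ge\frac1{400\sqrt N}.\tag{9}$$

Assume that the first inequality fails, and let the word begin with $\mathtt{ask}$. Under $\beta=0$, parts (a) and (b), with $\Pi v=v[+]+v[-]$, give

$$v_1[+]+v_1[-]\ge1-3\delta_0-2\delta_1\ge0.9.$$

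Choose $\tau$ with $v_1[\tau]\ge0.45$, and switch to $\beta=-\tau/(100\sqrt N)$.

The number $v_1[\tau]$ is the expectation of a function of the first $5N$ actions. This function does not depend on $\beta$ and takes values in $[-\frac12,3]$. The Kullback–Leibler divergence of the biased coin from the fair one is at most $\beta^2$. By Pinsker's inequality, the switch changes $v_1[\tau]$ by at most $3.5\sqrt{5N\beta^2/2}<0.1$. Hence $v_1[\tau]\ge0.35$ under the biased coin.

Now use the word $\mathtt{ask}\,\mathtt{wait}^{Q-2}\,\mathtt{probe}_\tau$. By (4), $v_{Q-1}[\tau]\ge0.25$. By (b) and (c),

$$-\delta_Q\le h\cdot v_Q\le-|\beta|/4+\delta_{Q-1}+2\delta_Q.$$

This proves (9).

*Part 1.* Suppose that $\sup_\theta\mathrm{Err}_t(\theta)\le t\,\varepsilon(t)$ with $\varepsilon$ summable. By (2), we may take $\delta_q=\kappa\,\varepsilon(2^qN)$. For large $N$, the first alternative in (9) fails for all $Q$. The second then fails for large $Q$, a contradiction.

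*Part 2.* Let $E=\sup_\theta\mathrm{Err}_T(\theta)$ and $N=\lceil T^{2/3}\rceil$. Let $Q$ be the largest index with $t_Q\le T$, which is at least $2$ for large $T$. Nature may stop a schedule after any phase and play $\mathtt{idle}$ until time $T$. This does not affect the learner's earlier actions, so we may take $E_q=E$ for all $q\le Q$.

We have $t_q\ge2^{q+1}N$, $t_Q\ge T/3$ and $t_{Q-1}\ge T/9$. Therefore $\sum_q\delta_q\le\kappa E/N$ and $\delta_{Q-1}+3\delta_Q\le18\kappa E/T$. By (9),

$$E\ge\min\Big\{\frac N{30\kappa},\ \frac T{7200\,\kappa\sqrt N}\Big\}=\Omega(T^{2/3}).\qquad∎$$

### A.3 Proofs Omitted from Section 5

**Proof of Lemma 4.** Round each mixed action of the plan from Lemma 1 to the grid, changing it by at most $|A|/T$ in $\ell_1$. A plan depends only on Nature's actions, so each table $X_t$ with $t\le T$ changes by at most $|A|$. By (P1), the rounded plan has $F_\theta(X_t)\le C\lceil\sqrt t\,\rceil$.

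By (P3), its value in (5) is at most $L\|\theta-\theta'\|_1$, and so is the value of the minimizer. A second application of (P3) gives the claim. ∎

### A.4 Proofs Omitted from Section 6

Suppose that a learner uses the mixed actions $\sum_kw_{t,k}\,x^k_t$, where each $w_t$ is a probability vector over plans. Let $X^k_t$ be the table of plan $k$. Summation by parts gives

$$X_t=\sum_kw_{t,k}X^k_t-\sum_{\tau=2}^t\sum_k(w_{\tau,k}-w_{\tau-1,k})X^k_{\tau-1}.$$

The tables $X^k_t$ have a common marginal, and $\|X^k_{\tau-1}\|_1\le\tau$. By (P1) and (P2),

$$F_\theta(X_t)\le\sum_kw_{t,k}F_\theta(X^k_t)+L\sum_{\tau=2}^t\tau\,\|w_\tau-w_{\tau-1}\|_1.\tag{10}$$

This holds on every realization, even when the plans are chosen from data.

**Proof of Theorem 3.** We may pretend that plan $1$ is followed in the first three rounds, at a cost of at most $6L$.

The weights change only at times $2^j$ with $j\ge3$. At such a time they change by $2^{1-\lfloor\log_2(j-1)\rfloor}\le4/j$ in $\ell_1$. The last term of (10) is therefore at most

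$$4L\sum_{3\le j\le\log_2t}\frac{2^j}{j}=O(t/\log t).$$

If $w_{t,k}>0$, then $t<S_k^4$. So Lemma 4 applies to plan $k$, and

$$\mathbb E\|\hat\theta_k-\theta\|_1\le\sqrt{|\Xi|/S_k}\le\sqrt{|\Xi|}\;t^{-1/8}.$$

The first term of (10) thus has expectation $O(t^{7/8})$. By (1), sampling the actions adds $O(\sqrt t)$. The running time follows from Section 5. ∎

**Proof of Theorem 4.** Let $s_j=\sum_{q=0}^j\varepsilon(2^q)$. On rounds $2^j\le t<2^{j+1}$, give plan $k\ge0$ the weight $(1-|s_j-k|)_+$. These weights sum to one.

Since $s_j\to\infty$, we can compute the first $j$ with $s_j\ge k+1$. Plan $k$ is unused from round $2^j$ on, so we define it as $\mathsf{Plan}(\theta,2^j)$, where $\theta$ is the only law on $\Xi$.

At time $2^j$, the weights change by at most $2\varepsilon(2^j)$ in $\ell_1$. By (10), Lemma 4 and (1),

$$\mathrm{Err}_t\le O(\sqrt t)+2L\sum_{j\le\log_2t}2^j\varepsilon(2^j).$$

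Both terms are $O(t\,\varepsilon(t))$, because $\sqrt t\,\varepsilon(t)$ is nondecreasing. ∎

**Proof of Theorem 5.** Play arbitrarily for $S=\lceil T^{2/3}\rceil$ rounds, and let $\hat\theta$ be the empirical law of the observed $\xi$'s. Then follow $\mathsf{Plan}(\hat\theta,T)$, evaluated on Nature's whole sequence. The resulting table differs from the plan's by at most $2S$ in $\ell_1$. By Lemma 4 and (1),

$$\mathrm{Err}_T(\theta)=O\big(S+\sqrt T+T/\sqrt S\big)=O(T^{2/3}).$$

Without chance, follow $\mathsf{Plan}(\theta,T)$ from the first round to obtain $O(\sqrt T)$. ∎
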